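# Runtime Analysis of Parameter-Free Sampling for Stochastic Multi-Objective Combinatorial Optimization: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutjahr (2012) showed how a bound $h$ on the expected optimization time of the Simple Evolutionary Multiobjective Optimizer (SEMO) carries over to a noisy version of the same problem. His algorithm must be tuned to $h$ and to the smallest nonzero difference $\epsilon^*$ between objective values. We present a sampling scheme that knows neither these quantities nor the noise level $\sigma$. For two objectives, its expected optimization time is $O(h\rho\log(2h\rho))$, where $\rho=1+(\sigma/\epsilon^*)^2$. This holds for Gutjahr's noise models and for arbitrary i.i.d. additive noise. It follows from a finer bound that depends only on the comparisons made in a typical noise-free run. We also prove a lower bound for integer-valued problems on $n$ bits with Gaussian noise. For large $n$, $n^3\le h\le 2^{n/100}$ and $1\le\sigma^2\le h$, it shows that the worst-case order of our scheme cannot be improved, even by an algorithm that knows all parameters.

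**Keywords:** multi-objective optimization, stochastic optimization, evolutionary algorithm, sequential test, runtime analysis, lower bound.

## 1 Introduction

Many combinatorial decision problems have several objectives whose values can only be estimated by simulation. Runtime results for evolutionary algorithms on such *stochastic multi-objective combinatorial optimization* (SMOCO) problems are scarce, whereas many are available in the deterministic case. It is therefore useful to have *transfer theorems*, which turn any noise-free runtime bound into a bound under noise.

We briefly review what is known. Consider a bi-objective problem on $\{0,1\}^n$ that SEMO (Laumanns et al., 2002) solves in expected time at most $h$. Let $\epsilon^*$ be the smallest nonzero difference between two values of an objective, let the noise be Gaussian with variance $\sigma^2$, and put $\rho=1+(\sigma/\epsilon^*)^2$. Gutjahr (2012) combines Adaptive Pareto Sampling (APS) with an $\epsilon$-tolerant SEMO. For $\sigma\ge\epsilon^*$, the bound in his Theorem 1 is of order
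$$h\,\rho^3\,(n+\log\rho)^3 .$$
For bounded $\rho$, this is an overhead of $O(n^3)$. His algorithm uses both $h$ and $\epsilon^*$. He raises the questions of a self-adapting variant, of tighter upper bounds, and of lower bounds.

For single integer-valued objectives, Akimoto et al. (2015) show that resampling costs only a logarithmic factor under Gaussian noise. Under general noise of finite variance, their bound is quadratic in the noise-free runtime. Their union-bound argument extends readily to SEMO, so we regard $O(h\rho\log h)$ as known for Gaussian noise *when $\sigma$ and $\epsilon^*$ are given*. Doerr and Sutton (2019) obtain a logarithmic factor for further distributions by using medians, under a concentration condition. Friedrich et al. (2015) handle an unknown variance by doubling a guess, but their scheme must be given the runtime bound belonging to each guess. Dinot et al. (2023) and Dang et al. (2023) study a different question, namely how algorithms without resampling behave on particular noisy benchmarks.

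If no parameter is known, the difficulty lies in ties. No finite sample can certify that two objective values are equal, so the algorithm cannot tell whether it should examine more solutions or examine the old ones more closely. Jamieson et al. (2016) study a similar conflict between breadth and depth in the search for a biased coin. Trying all sample sizes on a geometric scale resolves the conflict, but multiplies the bound by a second logarithm.

The present paper replaces APS by a scheme called Sequential Pareto Sampling (SPS) and proves the following.

1. **A parameter-free transfer theorem.** For two objectives, SPS with SEMO has expected optimization time $O(h\rho\log(2h\rho))$ without knowing $h$, $\sigma$ or $\epsilon^*$ (Corollary 1). The noise may have symmetric unimodal differences of finite variance, which covers all of Gutjahr's models. It may also be i.i.d. with an arbitrary distribution, in which case $\sigma$ is a quantile width.

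2. **A bound without $\epsilon^*$.** For noise that preserves the order of pairwise comparisons, the runtime is governed by the comparisons occurring in a typical noise-free run (Theorem 1). For real-valued objectives, this bound can be exponentially smaller than any bound proportional to $\rho$.

3. **A lower bound.** For large $n$, $n^3\le h\le 2^{n/100}$ and Gaussian noise with $1\le\sigma^2\le 2^{n/100}$, every algorithm needs $\Omega(\sigma^2h\log h)$ evaluations on some integer-valued problem that SEMO solves in expected time at most $h$ (Theorem 2). If also $\sigma^2\le h$, this matches the upper bound.

In particular, for bounded $\rho$, the overhead $O(n^3)$ is reduced to $O(n)$, and order $n$ is necessary already for $\sigma=\epsilon^*=1$. Our upper bounds concern the new scheme and not APS itself. They are aimed at substantial noise: if $\sigma$ is far below $\epsilon^*$, Gutjahr's bound approaches $O(h)$ and can be smaller than ours by a logarithmic factor.

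Several ingredients are borrowed. Sequential tests go back to Wald (1947) and were used for evolutionary selection by, among others, Heidrich-Meisner and Igel (2009). Spreading a budget evenly over unknown scales is the principle of Luby et al. (1993). Our lower bound builds on the hardness of computing a parity from noisy bits (Feige et al., 1994) and on the long paths of Horn et al. (1994). The new elements are a rule for declaring ties that avoids the second logarithm, and a family of problems on which SEMO computes parities at constant expected cost per bit.

Section 2 introduces SPS. Section 3 describes the noise models and the sampling procedure. Section 4 inserts SEMO and defines the workload of a run. Section 5 contains the upper and lower bounds, and Section 6 concludes.

## 2 Sequential Pareto Sampling

We consider the problem
$$\text{Maximize } F(x)=(F_1(x),\dots,F_d(x))\quad\text{subject to}\quad x\in X=\{0,1\}^n,$$
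where $d\ge2$ and $F$ is not constant. A solution $y$ *weakly dominates* $x$ if $F_i(y)\ge F_i(x)$ for all $i$, and it *dominates* $x$ if in addition $F(y)\neq F(x)$. The set of undominated solutions is $X^*$, and $F(X^*)$ is the Pareto front.

The algorithm cannot observe $F$. It can draw i.i.d. scenarios $\omega_1,\omega_2,\dots$ and evaluate
$$f(x,\omega)=F(x)+\xi(x,\omega).$$
Usually $\xi$ has mean zero, but we shall not need the mean to exist.

A *comparison* is a triple $(x,y,i)$, and its correct answer is $\operatorname{sgn}(F_i(x)-F_i(y))\in\{-1,0,1\}$. It is *tied* if this answer is $0$, and *strict* otherwise. SPS restarts a comparison-based search algorithm with doubling budgets and answers its comparisons by the procedure COMPARE of Section 3.2.

```
Procedure SPS
for iteration k = 1, 2, ... {
  B = 2^k;  L = 32 ln(dB);  M = B/(2L);  j = 0;  U = 0;
  for each objective i, let ~_i be the identity relation on X;
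  discard all stored evaluations and take a new scenario sequence;
  run the search algorithm from scratch, using COMPARE, until it has
    made B steps or a (B+1)-th evaluation would be needed;
  propose its current archive;
}
```
Fig. 1. The framework SPS.

Within an iteration, every value $f(x,\omega_\nu)$ is computed when it is first needed and is then stored.

## 3 Noise Models and Sampling

### 3.1 Problem Class

**Definition 1.** The *bias* of a comparison $(x,y,i)$ is
$$b=\mathbb E\,\operatorname{sgn}\big(f_i(x,\omega)-f_i(y,\omega)\big).$$
The noise is *order-preserving* if $\operatorname{sgn}b$ is the correct answer for every comparison. The *hardness* of a strict comparison is then $\kappa=1/b^2\ge1$.

We single out two classes of noise, each with a parameter $\sigma>0$.

- **(N1)** For all $x\ne y$ and all $i$, the difference $\xi_i(x,\omega)-\xi_i(y,\omega)$ is symmetric about zero and unimodal, with variance at most $2\sigma^2$.
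- **(N2)** For each $i$, the variables $\xi_i(x,\omega)$, $x\in X$, are i.i.d., and their distribution gives probability at least $1/2$ to some interval of length $2\sigma$.

Class (N1) contains independent centered Gaussian noise with variances at most $\sigma^2$. It also contains correlated Gaussian noise, for which only the variances of the differences count. Finally, it contains the noise in Corollary 6 and Theorem 2 of Gutjahr (2012). Those noise terms are independent, symmetric and unimodal with variance at most $\sigma^2$, and a convolution of symmetric unimodal distributions is symmetric unimodal (Wintner, 1938). Class (N2) allows skewness and requires no moments.

**Proposition 1.** Under (N1) or (N2), the noise is order-preserving, and a comparison with $|F_i(x)-F_i(y)|=\Delta>0$ has hardness $\kappa\le80(1+\sigma^2/\Delta^2)$.

**Proof.** In both cases, $\eta=\xi_i(x,\omega)-\xi_i(y,\omega)$ is symmetric. Hence tied comparisons have bias $0$. If $F_i(x)-F_i(y)=\Delta>0$, then
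$$b=\Pr\{\eta>-\Delta\}-\Pr\{\eta>\Delta\}\ge\Pr\{|\eta|<\Delta\}.$$

Under (N1), the function $r\mapsto\Pr\{|\eta|<r\}$ is concave on $(0,\infty)$, and by Chebyshev's inequality it is at least $1/2$ at $r=2\sigma$. Therefore $b\ge\frac12\min\{1,\Delta/(2\sigma)\}$, which suffices.

Under (N2), cover the given interval by $J\le1+2\sigma/\Delta$ disjoint half-open intervals of length $\Delta$. By the Cauchy–Schwarz inequality, the two noise terms fall into the same one with probability at least $1/(4J)$. Thus $\kappa\le16(1+2\sigma/\Delta)^2\le80(1+\sigma^2/\Delta^2)$. □

### 3.2 Sampling Procedure

For a comparison $(x,y,i)$, put
$$S_u=\sum_{\nu=1}^u\operatorname{sgn}\big(f_i(x,\omega_\nu)-f_i(y,\omega_\nu)\big).$$

```
Procedure COMPARE(x, y, i)
if x ~_i y then return 0;
m = M/(j+1) + 8U;
for u = 1, 2, ... {
  if |S_u| >= sqrt(uL) then {                       (sign rule)
    U = max(U, u);  return sgn(S_u);
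  }
  if u >= m and |S_u| <= u/sqrt(m) then {           (tie rule)
    j = j + 1;  merge the ~_i classes of x and y;  return 0;
  }
}
```
Fig. 2. The sequential comparison. The variables $j$ and $U$ and the relations $\sim_i$ persist throughout an iteration of SPS.

We call the final value of $u$ the *length* of the test, and $m$ its *patience*. The patience has two parts. The harmonic part $M/(j+1)$ guards against a difference much smaller than any seen so far, but only with moderate confidence. The part $8U$ gives high confidence for differences comparable to those already seen.

Since the summands of $S_u$ are i.i.d. in $[-1,1]$, the inequality of Hoeffding (1963) gives
$$\Pr\{|S_u-ub|\ge r\}\le2\exp\big(-r^2/(2u)\big)\qquad(r>0).\tag{1}$$
Different comparisons share scenarios, and we never assume that their tests are independent.

## 4 Running SEMO within SPS

### 4.1 The Algorithm

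Fig. 3 states SEMO in terms of comparisons. With correct answers, it is the version analyzed by Gutjahr (2012), which rejects an offspring having the same objective vector as an archive member. A step interrupted by the budget leaves the archive unchanged. We call the combined algorithm SPS/SEMO.

```
Procedure SEMO
P = {x}, with x uniform in X;
for step = 1, 2, ... {
  pick a uniform member of P and flip a uniform bit, giving x';
  make the comparisons (x', y, i) for all y in P and all i, in a fixed order;
  if no y in P has all d answers <= 0 then
    delete every y having all d answers >= 0, and insert x';
}
```
Fig. 3. SEMO.

### 4.2 The Workload of a Run

**Definition 2.** Consider a run of SEMO with correct answers. Let $T$ be the number of steps until the archive $\mathcal P$ satisfies $F(\mathcal P)=F(X^*)$. If $T<\infty$, define the following quantities from the first $T$ steps.

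- $V$ is the set of distinct solutions generated, including the initial one.
- $\kappa(x)$ is the largest hardness of a strict comparison involving $x\in V$, or $1$ if there is none. We put $\hat\kappa=\max_{x\in V}\kappa(x)$.
- $Z$ is the number of *new ties*. These are the tied comparisons $(x,y,i)$ with $x\ne y$ for which $x$ and $y$ are not already linked by a chain of earlier tied comparisons in objective $i$.

The *workload* of the run is
$$W=\sum_{x\in V}\kappa(x)+Z\hat\kappa .$$

Every new tie merges two classes, so $Z\le d(|V|-1)$. Consequently,
$$(Z+1)\hat\kappa\le W\le(d+1)\,|V|\,\hat\kappa.\tag{2}$$

## 5 Runtime Analysis

**Runtime measure.** As in Gutjahr (2012), evaluating one solution in one scenario takes one time unit. A proposal $\mathcal P$ is *correct* if $F(\mathcal P)=F(X^*)$. The *optimization time* is the time until the first correct proposal.

### 5.1 Upper Bound

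We first outline the argument. Fixing the random choices of SEMO fixes a noise-free reference run, and we show that an iteration of SPS is likely to follow it. Wrong signs are excluded by a union bound. A wrong tie can then occur only at a comparison more than twice as hard as the last one that was at such risk. The hardness values of these comparisons grow geometrically, so their error probabilities can be summed without a logarithmic loss. The harmonic part of the patience contributes one logarithm to the cost and the confidence level $L$ contributes another, but the two are added and not multiplied.

Throughout this subsection, the noise is order-preserving. In Lemmas 1 to 3, we fix an iteration of SPS. Note that $L>4$. Call a comparison *typical* if
$$|S_u-ub|<\tfrac12\sqrt{uL}\quad\text{for all }1\le u\le B .$$

**Lemma 1.** A typical comparison has the following properties.

(a) If the sign rule applies at some $u\le B$, then the comparison is strict, the answer is correct, and $u>\kappa L/4$.

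(b) If it is strict and $3\kappa L\le B$, then the test has length at most $3\kappa L$.

(c) If it is strict and $m\ge\kappa L$, then the tie rule applies at no $u\le B$.

**Proof.** (a) If $|S_u|\ge\sqrt{uL}$, then $ub$ has the sign of $S_u$ and $u|b|>\frac12\sqrt{uL}$.

(b) At $u=\lceil9\kappa L/4\rceil\le3\kappa L$, we have $u|b|\ge\frac32\sqrt{uL}$, and hence $|S_u|>\sqrt{uL}$.

(c) For $m\le u\le B$, we have $\sqrt{uL}\le u|b|$. Therefore $|S_u|>u|b|/2\ge u/\sqrt m$. □

**Lemma 2.** (a) For a strict comparison and $m_0>0$,
$$\Pr\{|S_u|\le u|b|/2\ \text{ for some }u\ge m_0\}\le8\kappa/m_0 .$$

(b) For a tied comparison and $\bar m\ge2$, the variable $\tau=\min\{u\ge\bar m:|S_u|\le u/\sqrt{\bar m}\}$ satisfies $(\mathbb E\tau^2)^{1/2}\le5\bar m$.

**Proof.** (a) We may assume $b>0$. By Hoeffding's lemma,
$$\exp\Big(\tfrac b2(ub-S_u)-\tfrac{b^2}{8}u\Big)$$
is a nonnegative supermartingale starting at $1$. On the event in question, it reaches $\exp(b^2m_0/8)$. By the maximal inequality, this has probability at most $\exp(-m_0/(8\kappa))\le8\kappa/m_0$.

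(b) For integers $u\ge\bar m$, inequality (1) gives $\Pr\{\tau>u\}\le2e^{-u/(2\bar m)}$. For $0\le u<\bar m$, this bound exceeds $1$ and holds trivially. Hence $\Pr\{\tau>r\}\le3e^{-r/(2\bar m)}$ for all real $r\ge0$, and
$$\mathbb E\tau^2\le\int_0^\infty6r\,e^{-r/(2\bar m)}\,dr=24\bar m^2.\qquad\square$$

**Lemma 3.** Fix the random numbers used by SEMO, and suppose that the resulting reference run has $T\le B$ and $16W\le M$. Then the proposal of the iteration is incorrect with probability at most
$$\frac1B+\frac{16W}{M}+\left(\frac{5(1+\ln W)}{L}+\frac{120W}{M}\right)^2.\tag{3}$$

**Proof.** We define three events. Each refers only to comparisons of the reference run, which do not depend on the scenarios.

Let $G_1$ be the event that all comparisons in the first $B$ steps of the reference run are typical. There are at most $dB^2$ of them, so (1) gives
$$\Pr(G_1^c)\le2dB^3e^{-L/8}\le1/B.$$

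Next, go through the strict comparisons of the first $T$ steps in order. Call the first one a *record*, and call a later one a record if it is more than twice as hard as the latest record. The hardness values of all records sum to at most $2\hat\kappa$. Put $m_0=M/(Z+1)$. By (2), we have $m_0\ge M\hat\kappa/W\ge16\hat\kappa$. Let $G_2$ be the event that every record satisfies $|S_u|>u|b|/2$ for all $u\ge m_0$. Lemma 2(a) gives
$$\Pr(G_2^c)\le16\hat\kappa/m_0\le16W/M.$$

Finally, for $1\le r\le Z$, let $\tau_r$ be the variable of Lemma 2(b) for the $r$-th new tie, with $\bar m_r=M/r+24\hat\kappa L$. Put
$$Y=3L\sum_{x\in V}\kappa(x)+2\sum_{r=1}^Z\tau_r,$$
and let $G_3$ be the event $Y\le B$. By Minkowski's inequality and $Z\le W$,
$$(\mathbb EY^2)^{1/2}\le3L\sum_{x\in V}\kappa(x)+10\sum_{r=1}^Z\bar m_r\le10M(1+\ln W)+240LW .$$
Since $B=2LM$, Markov's inequality for $Y^2$ bounds $\Pr(G_3^c)$ by the last term of (3).

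It remains to show that the proposal is correct on $G_1\cap G_2\cap G_3$. Ignore the evaluation limit for the moment. We claim that during the first $T$ steps:

- every answer is correct;
- every strict comparison has a test of length at most $3\kappa L$;
- the $r$-th new tie has a test of length at most $\tau_r$.

All these length bounds are at most $Y\le B$, so they lie within the range of Lemma 1.

Suppose the claim holds for all earlier calls of COMPARE. Then the present call is the next comparison of the reference run. Moreover, the relations $\sim_i$ are those generated by the earlier tied comparisons, and we have $j\le Z$ and $U\le3\hat\kappa L$. There are four cases.

1. *A tie that is not new.* It is answered correctly without sampling.
2. *The $r$-th new tie.* Here $j=r-1$, so $m\le\bar m_r$. The tie rule therefore applies at $u=\tau_r$ at the latest. By Lemma 1(a), the sign rule does not apply up to then.
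3. *A record.* Here $m\ge m_0\ge16\kappa$. For $u\ge m$, event $G_2$ gives $|S_u|>u|b|/2\ge u/\sqrt m$, so no tie is declared. Lemma 1(a) and (b) give the claim.
4. *Any other strict comparison.* The latest record had hardness $\kappa'\ge\kappa/2$ and was answered by the sign rule. By Lemma 1(a), $U>\kappa'L/4$, so $m\ge8U\ge\kappa L$. Lemma 1(a) to (c) give the claim.

This completes the induction. Strict comparisons use $f(x,\omega_\nu)$ only for $\nu\le3\kappa(x)L$, and these values are stored. The $r$-th new tie uses at most $2\tau_r$ further evaluations. Thus the first $T$ steps cost at most $Y\le B$ evaluations. They are not interrupted, and they end with a correct archive.

We must still check that the archive is not spoiled afterwards. As long as it is unchanged, the offspring are those of the reference run, and their comparisons are typical by $G_1$. The budget prevents tests longer than $B$. By Lemma 1(a), every answer is therefore either correct or $0$. Each offspring is weakly dominated by some archive member $y$, so all answers concerning $y$ are at most $0$, and the offspring is rejected. Hence the archive stays unchanged until it is proposed. □

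We can now state the main result.

**Theorem 1.** Let the noise be order-preserving, and let $t,w\ge1$ be numbers such that a noise-free run of SEMO satisfies
$$\Pr\{T\le t\text{ and }W\le w\}\ge3/4 .$$
Then the expected optimization time of SPS/SEMO is at most
$$C\max\{t,\ w\ln(dw)\},$$
where $C$ is an absolute constant. If, moreover, $T<\infty$ almost surely, then almost surely all but finitely many proposals are correct.

**Proof.** The quantity $M=2^k/(64\ln(d2^k))$ increases with $k$. Let $k_1$ be the first iteration with $B\ge t$ and $M\ge2000w$. Then $2^{k_1}=O(\max\{t,w\ln(dw)\})$.

Consider an iteration $k\ge k_1$ whose reference run has $T\le t$ and $W\le w$. We have $1+\ln W\le\ln B\le L/32$, so (3) is at most
$$\frac1{2000}+\frac{16}{2000}+\Big(\frac5{32}+\frac{120}{2000}\Big)^2<\frac1{12}.$$
Each iteration $k\ge k_1$ therefore fails with probability at most $\frac14+\frac1{12}=\frac13$, independently of the others. Iteration $k$ costs at most $2^k$, so the expected optimization time is at most
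$$2^{k_1}+\sum_{r\ge0}2^{k_1+r}\,3^{-r}=4\cdot2^{k_1}.$$

For the last assertion, note that SEMO is a finite Markov chain. Hence $T<\infty$ almost surely implies $\mathbb ET<\infty$. By (2), $W$ is bounded by a constant depending only on the instance. Lemma 3 then shows that iteration $k$ fails with probability at most $2^{-k}\,\mathbb ET+O(k^{-2})$, and the Borel–Cantelli lemma applies. □

**Corollary 1.** Assume (N1) or (N2). Let $\mathbb ET\le h$ with $h\ge1$, and put $\rho=1+(\sigma/\epsilon^*)^2$. Then the expected optimization time of SPS/SEMO is
$$O\big(d\,h\rho\,\ln(d\rho\min\{h,2^n\})\big).$$
For $d=2$ and bounded $\rho$, this is $O(h\min\{\ln(2h),n\})$.

**Proof.** With probability at least $3/4$, we have $T\le4h$, and then $|V|\le\min\{5h,2^n\}$. Proposition 1 gives $\hat\kappa\le80\rho$. By (2), Theorem 1 applies with $t=4h$ and $w=80(d+1)\rho\min\{5h,2^n\}$. □

**Remark 1.** The form of the mutation operator was not used, so the results also hold for standard bit mutation. The rejection of offspring with equal objective vectors was used only in the last paragraph of the proof of Lemma 3. For the variant of SEMO that accepts them, the time bounds therefore hold for the first moment at which the running archive is correct.

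**Example 1.** Let the two objectives count leading ones and trailing zeros (LOTZ). Then $\epsilon^*=1$ and $\mathbb ET=O(n^3)$ (Laumanns et al., 2002). Until the front is reached, the archive is a single solution, and every accepted offspring increases $F_1+F_2$. Afterwards, every accepted offspring adds a point of the front. At most $2n+1$ solutions ever enter the archive, so $|V|\le(2n+1)(n+1)$. Under (N1) or (N2), Theorem 1 gives
$$O\big(n^3+\rho n^2\log(\rho n)\big).$$
This is $O(n^3)$ for $\sigma^2=O(n/\log n)$. For constant $\sigma$, the bounds of Gutjahr (2012) are $O(n^6)$ under Gaussian noise and $O(n^5)$ under bounded noise.

**Example 2.** Let $F_i(x)=\sum_{r=1}^na_{ir}x_r$ for $i=1,2$, with positive real coefficients and $n\ge2$. Assume (N1) or (N2), and put
$$A=\sum_{r=1}^n\Big(1+\frac{\sigma^2}{\min\{a_{1r},a_{2r}\}^2}\Big).$$
The archive is always a single solution, $Z=0$, and $\mathbb ET=O(n\log n)$ by the coupon collector bound. A step flipping bit $r$ adds at most $160$ times the $r$-th summand of $A$ to the workload. By Markov's inequality, we can take $t=O(n\log n)$ and $w=O(A\log n)$, which gives the bound $O(A\log n\log A)$.

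For $\sigma=1$ and coefficients in $[1,2]$, this is $O(n\log^2n)$. If these coefficients are rationally independent, however, then $F_1$ takes $2^n$ values in $[0,2n]$. In that case $\epsilon^*\le2n/(2^n-1)$, and every bound proportional to $\rho$ is exponential.

### 5.2 Lower Bound

We now take $d=2$ and independent $\mathcal N(0,\sigma^2)$ noise terms. An *algorithm* is any randomized procedure that chooses evaluations adaptively and makes at most one proposal initially and one after each evaluation. This includes APS and SPS. The algorithm may know $n$, $h$, $\sigma$ and the whole family constructed below. Only the member of the family is hidden.

The idea is to let SEMO compute parities of hidden bits. Each hidden bit steers two steps of a lattice walk, which SEMO performs in constant expected time. The parities are collected in a key, and only the right key gives access to the Pareto front. Under noise, a small fraction of uncertain bits is enough to conceal the key.

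Let $n$ be large and $n^3\le h\le2^{n/100}$. Put
$$D=\lfloor n/40\rfloor,\qquad\ell=8D,\qquad a=4D,\qquad R=\lfloor h/(10an)\rfloor .$$

*Registers.* A solution contains the following parts, and its remaining bits are ignored:

- two strings $g,c\in\{0,1\}^\ell$, which together form a clock;
- two further blocks of $\ell$ bits, containing $\ell/2+q_1$ and $\ell/2+q_2$ ones, respectively;
- a key $z\in\{0,1\}^a$ and a switch bit $s$.

We call $(q,z,s)$ the *state*, where $q=(q_1,q_2)$.

*The clock.* A path in a cube is *induced* if only consecutive vertices are adjacent. Let $Q$ be an induced path with last vertex $v$. Prefix $00$ to the vertices of $Q$, continue with $01v$, and then traverse $Q$ backwards with prefix $11$. This gives an induced path in two more dimensions (Horn et al., 1994). Hence $\{0,1\}^\ell$ contains an induced path $c_0=0^\ell,c_1,\dots$ with at least $2^{\ell/2}=2^a$ vertices.

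Put $\Lambda=\ell+4aR+1$, so that $\Lambda\le h\le2^a$. Define
$$\pi_p=(1^p0^{\ell-p},\,0^\ell)\quad(0\le p\le\ell),\qquad\pi_p=(1^\ell,\,c_{p-\ell})\quad(\ell<p\le\Lambda).$$
This is again an induced path. A solution with $(g,c)=\pi_p$ is in *phase* $p$, and the flip from $\pi_p$ to $\pi_{p+1}$ is a *tick*.

*Rounds.* Phases $0,\dots,\ell$ are opening phases, and phase $\Lambda$ is the closing phase. The phases between them form $aR$ rounds, each consisting of the four phases *walk*, *switch on*, *return* and *switch off*, in this order. We assign $R$ rounds to each position of the key.

Every round has its own $D-1$ hidden bits $\alpha_3,\alpha_5,\dots,\alpha_{2D-1}$. In a round assigned to key position $j$, we also put $\alpha_1=z_j$, and $\alpha_r=0$ for even $r$. Consider a state with $q_1,q_2\ge0$ and *level* $r=q_1+q_2\le2D$. In this round, it is called

- *valid* if $q_1\equiv\alpha_r\pmod2$;
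- *complete* if $r=2D$ and $q_1\equiv2z_j\pmod4$.

The table gives the admissible states and their scores. Square brackets denote indicators, and $\langle z\rangle$ is the integer with binary representation $z$.

| Phase | Admissible states | Score $\phi$ |
|---|---|---|
| opening | $q=0,\ z=0,\ s=0$ | $0$ |
| walk | $s=0,\ q_1,q_2\ge0,\ r\le2D$ | $2r+3[\text{valid}]+[\text{complete}]$ |
| switch on | complete | $s$ |
| return | $s=1$ | $-\lVert q\rVert_1$ |
| switch off | $q=0$ | $-s$ |
| closing | $q=0,\ s=0$ | $\langle z\rangle$ |

*Objectives.* A solution is *on track* if it is in some phase $p$ and its state is admissible there. With $|\cdot|$ counting ones, define
$$\tilde F_1(x)=\begin{cases}3n(p+1)+\phi&\text{if $x$ is on track in phase }p,\\ -(|g|+|c|+\lVert q\rVert_1+|z|+s)&\text{otherwise.}\end{cases}$$
Put $\tilde F_2(x)=2^a-\langle z\rangle$ for on-track solutions in the closing phase, and $\tilde F_2(x)=0$ otherwise.

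Let $z_j^*$ be the parity of the $K=R(D-1)$ hidden bits in the rounds assigned to position $j$. The *targets* are the on-track solutions in the closing phase with $z=z^*$. We obtain $F$ from $\tilde F$ by giving all targets one common integer vector that dominates every other value. This vector is the Pareto front of $F$.

**Lemma 4.** For sufficiently large $n$ and every choice of the hidden bits, noise-free SEMO on $F$ satisfies $\mathbb ET+1\le h$.

**Proof.** See the Appendix.

**Theorem 2.** Let $n$ be sufficiently large, $n^3\le h\le2^{n/100}$ and $1\le\sigma^2\le2^{n/100}$. For every algorithm, there is an integer-valued bi-objective problem on $\{0,1\}^n$ such that

(i) noise-free SEMO finds the Pareto front with at most $h$ evaluations in expectation;

(ii) under independent $\mathcal N(0,\sigma^2)$ noise, the optimization time of the algorithm is at least $10^{-5}\sigma^2h\ln h$ with probability at least $1/2$.

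**Proof.** We use the family above, so (i) is Lemma 4. Draw the $H=aK$ hidden bits independently and uniformly. For large $n$, we have $aR\ge h/(11n)$ and $D-1\ge n/41$. It follows that
$$h/451\le H\le h\qquad\text{and}\qquad K\ge\sqrt h.$$
Put $N=\lfloor\sigma^2H\ln K/72\rfloor$, so that $N+1\ge10^{-5}\sigma^2h\ln h$. It suffices to show that a correct proposal is made by time $N$ with probability at most $1/2$, averaged over the hidden bits.

We fix the internal random numbers of the algorithm. Repeating an evaluation in the same scenario gives no information, so we may assume that every evaluation has fresh noise.

List the first $N$ evaluated solutions, together with the lexicographically first member of each nonempty proposal made by time $N$. Let $E$ be the event that one of these at most $2N+1$ solutions has key $z^*$. A correct proposal by time $N$ implies $E$. With the same noise, the runs on $F$ and $\tilde F$ agree until a target is evaluated, and at that moment $E$ has occurred in both. Thus $E$ has the same probability under $F$ and $\tilde F$, and we work with $\tilde F$ from now on.

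The value $\tilde F(x)$ depends on at most one hidden bit, and $x$ alone determines which one. Changing that bit changes $\tilde F_1(x)$ by $3$. The likelihood of the observations therefore factorizes over the hidden bits, so these bits remain independent given the observations.

For a hidden bit $\beta$, let $N_\beta$ count those of the first $N$ evaluations that depend on it. Let $\lambda_\beta$ be the log-likelihood ratio of its true value against the opposite value. Conditionally on the hidden bits and the past, each such evaluation adds to $\lambda_\beta$ a Gaussian term with mean $9/(2\sigma^2)$ and variance $9/\sigma^2$. Hence
$$\mathbb E\lambda_\beta=\frac{9}{2\sigma^2}\,\mathbb EN_\beta,\qquad\mathbb Ee^{-\lambda_\beta}=1 .$$
Using $|\lambda|\le\lambda+2e^{-\lambda}$ and $\sum_\beta N_\beta\le N$, we obtain for large $n$
$$\mathbb E\sum_\beta|\lambda_\beta|\le\frac{9N}{2\sigma^2}+2H\le\frac18H\ln K .$$
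With probability at least $3/4$, we therefore have
$$\sum_\beta|\lambda_\beta|\le\tfrac12H\ln K.\tag{4}$$

The numbers $|\lambda_\beta|$ are functions of the observations. Fix observations satisfying (4). For at least $a/2$ key positions, the average of $|\lambda_\beta|$ over the $K$ associated hidden bits is at most $\ln K$. Let $j$ be such a position.

The posterior probabilities of the two values of a hidden bit $\beta$ differ by $\tanh(|\lambda_\beta|/2)\le1-e^{-|\lambda_\beta|}$. For the parity of independent bits, these differences multiply. By Jensen's inequality, the difference for $z_j^*$ is thus at most
$$\exp\Big(-\sum_{\beta\text{ of position }j}e^{-|\lambda_\beta|}\Big)\le\exp\big(-Ke^{-\ln K}\big)=e^{-1}.$$
Each value of $z_j^*$ has posterior probability at most $(1+e^{-1})/2<2^{-1/2}$. Different key positions use disjoint sets of hidden bits, so each value of $z^*$ has posterior probability at most $2^{-a/4}=2^{-D}$.

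The listed solutions are determined by the observations. Since $N\le n2^{n/50}$, we conclude that
$$\Pr(E)\le\tfrac14+(2N+1)2^{-D}\le\tfrac12$$
for large $n$. □

Corollary 1 and Theorem 2 together give the following.

**Corollary 2.** Let $n$ be sufficiently large, $n^3\le h\le2^{n/100}$ and $1\le\sigma^2\le h$. Consider the integer-valued bi-objective problems on $\{0,1\}^n$ with $\mathbb ET\le h$, under independent $\mathcal N(0,\sigma^2)$ noise. The best possible worst-case expected optimization time on this class is $\Theta(\sigma^2h\log h)$, and SPS/SEMO attains this order.

Taking $\sigma=1$ and $h=2^{n/100}$ shows that the overhead $O(n)$ in Corollary 1 cannot be improved.

## 6 Conclusions

Under the noise models (N1) and (N2), runtime bounds for SEMO can be transferred to SMOCO problems without knowing the runtime, the noise level or the spacing of the objective values. In the range of Corollary 2, the resulting bound has the optimal worst-case order, so knowledge of these parameters would gain at most a constant factor there. On individual problems, the bound adapts to the comparisons that SEMO actually makes.

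Some questions remain. Skewed noise whose distribution varies with the solution need not be order-preserving, and it would require a different test. Our upper and lower bounds do not match when $\sigma^2$ is superpolynomial in $h$. Finally, algorithms such as NSGA-II use distances between objective values in addition to comparisons, and Theorem 1 does not cover them.

## References

Akimoto, Y., Astete-Morales, S., Teytaud, O. (2015). Analysis of runtime of optimization algorithms for noisy functions over discrete codomains. Theoretical Computer Science 605, 42–50.

Dang, D.-C., Opris, A., Salehi, B., Sudholt, D. (2023). Analysing the robustness of NSGA-II under noise. arXiv:2306.04525.

Dinot, M., Doerr, B., Hennebelle, U., Will, S. (2023). Runtime analyses of multi-objective evolutionary algorithms in the presence of noise. arXiv:2305.10259.

Doerr, B., Sutton, A.M. (2019). When resampling to cope with noise, use median, not mean. Proc. GECCO 2019, ACM.

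Feige, U., Raghavan, P., Peleg, D., Upfal, E. (1994). Computing with noisy information. SIAM Journal on Computing 23, 1001–1018.

Friedrich, T., Kötzing, T., Krejca, M., Sutton, A.M. (2015). The benefit of sex in noisy evolutionary search. arXiv:1502.02793.

Gutjahr, W.J. (2012). Runtime analysis of an evolutionary algorithm for stochastic multi-objective combinatorial optimization. Evolutionary Computation 20, 395–421.

Heidrich-Meisner, V., Igel, C. (2009). Hoeffding and Bernstein races for selecting policies in evolutionary direct policy search. Proc. ICML 2009.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30.

Horn, J., Goldberg, D.E., Deb, K. (1994). Long path problems. Proc. PPSN III, LNCS 866, Springer, 149–158.

Jamieson, K., Haas, D., Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

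Laumanns, M., Thiele, L., Zitzler, E., Welzl, E., Deb, K. (2002). Running time analysis of multi-objective evolutionary algorithms on a simple discrete optimization problem. Proc. PPSN VII, LNCS 2439, Springer, 44–53.

Luby, M., Sinclair, A., Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. Information Processing Letters 47, 173–180.

Wald, A. (1947). Sequential Analysis. Wiley.

Wintner, A. (1938). Asymptotic Distributions and Infinite Convolutions. Edwards Brothers.

## APPENDIX

**Proof of Lemma 4.** Call a solution *final* if it is on track in the closing phase. Outside the closing phase, $|\phi|\le n$. On-track values of $F_1$ are therefore positive, and they are higher in later phases. Off-track values lie in $[-n,-1]$.

Until a final solution appears, $F_2=0$. The archive is then a single solution, and an offspring is accepted exactly if it increases $F_1$. In particular, SEMO never leaves the track. Since the clock path is induced, the only change of the clock accepted on track is a tick, and a tick is accepted exactly if the state is admissible in the next phase.

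*(a) Arbitrary starting points.* Every non-final solution has a neighbor with larger $F_1$:

- Off track, reduce $|g|+|c|+\lVert q\rVert_1+|z|+s$.
- In an opening phase, tick.
- In a switch or return phase, improve the score, or tick if the score is maximal.
- In a walk phase below level $2D$, exactly one of the two neighboring values of $q$ on the next level is valid, and it has a higher score.
- In a walk phase at level $2D$ with $q_1$ even, tick if the state is complete, and flip $z_j$ otherwise.
- In a walk phase at level $2D$ with $q_1$ odd, both coordinates are positive. One of the two neighboring values on the level below is valid, and its score is $4D+1>4D$.

Since $F_1$ takes $O(n\Lambda)$ values on non-final solutions, a final solution is reached in expected time $O(n^2\Lambda)$.

Final solutions dominate all others, and non-target final solutions with different keys are incomparable. Until a target appears, the archive therefore keeps one final solution for each key found in the closing phase, and nothing else. In each step, its smallest Hamming distance to $z^*$ decreases with probability at least $1/(n2^a)$. As $\Lambda\le2^a$, the total expected time from any starting point is $O(n^22^a)$.

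The initial string $g$ has fewer than two zeros with probability $(\ell+1)2^{-2a}$. Such starting points thus contribute $o(1)$ to $\mathbb ET$.

*(b) Starting points where $g$ has at least two zeros.* Accepted moves between off-track solutions never add a one to $g$. The first on-track solution therefore has $g\ne1^\ell$. It lies in an opening phase and has $q=0$, $z=0$ and $s=0$. Reaching it and passing through the opening phases takes expected time at most $2n^2$.

Consider a round assigned to position $j$ and entered with $q=0$ and $s=0$. This state is valid. At a valid state of level $r<2D$, the score is $2r+3$. Neighbors on the level below score at most $2r+1$, and invalid neighbors on the level above score $2r+2$. Flipping a key bit does not increase the score, and a tick or a flip of $s$ leaves the track. The only accepted moves are thus those to the valid value of $q$ on the next level.

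Two consecutive such moves, starting from an even level $r$, increase $q_1$ by $2\alpha_{r+1}$. At level $2D$, we therefore have
$$q_1=2(z_j+\alpha_3+\alpha_5+\dots+\alpha_{2D-1}).$$
By the table, the accepted moves now occur in the following order:

1. a flip of $z_j$ if the state is not yet complete, and then a tick;
2. a flip of $s$ to $1$, and then a tick;
3. $2D$ moves bringing $q$ back to $0$, and then a tick;
4. a flip of $s$ to $0$, and then a tick.

At each of these points, every other flip leaves $F_1$ unchanged or lowers it. The round thus adds the parity of its hidden bits to $z_j$ modulo $2$ and leaves the rest of the key unchanged. After the last round, $z=z^*$, and the last tick produces a target.

Throughout a round, $0\le q_1,q_2\le\ell/4$. Each of the $4D$ moves of $q$ therefore has probability at least $\ell/(4n)$ per step, and together they take expected time at most $2n$. There are at most seven other moves, each with expected waiting time $n$. A round thus takes expected time at most $9n$.

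Combining (a) and (b), we obtain
$$\mathbb ET+1\le9naR+2n^2+1+o(1)\le0.9\,h+2n^2+2\le h$$
for sufficiently large $n$, because $h\ge n^3$. □
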